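# Reaching Equilibrium in Large Rayleigh MIMO Interference Systems: A Stability Criterion for Local Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask whether selfish MIMO links can reach an approximate Nash equilibrium in a number of rounds that does not grow with the number of antennas. The channels are square and i.i.d. Rayleigh, and the array size tends to infinity with the number of links, the SNRs and the INRs fixed. We consider all *local protocols*, in which each link computes its covariance from its own channel and its past interference measurements by matrix algebra and spectral functions. Best response with any inertia schedule is such a protocol.

To each fixed point of the water-filling map on power spectra we attach the growth rate χ of an explicit positive operator. If χ < 1 at some fixed point, plain iterative water-filling started with those spectra approaches equilibrium geometrically. If χ > 1 at every fixed point, then after any fixed number of rounds of any local protocol, some link can still gain a fixed amount of rate per antenna. For a common SNR and a common INR, the second alternative holds at all sufficiently large INR, both for three or more links at every SNR and for two links at SNR below 6.8 dB. Finally, when all INRs are positive and sufficiently small, one binding rank limit proportional to the array size keeps every local protocol a fixed distance from mutual best response.

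**Index Terms**—MIMO systems, cochannel interference, Nash equilibrium, iterative water-filling, stream control, uncoupled dynamics, free probability.

## I. INTRODUCTION

When several multiple-input multiple-output (MIMO) links share a band, the covariance chosen by each transmitter shapes the interference at every other receiver. A natural decentralized design lets each link measure its interference and water-fill against it [2]. The resting points of this procedure are the Nash equilibria of a game among the links. Designs built on these equilibria presuppose that the links can find one quickly.

Arslan, Demirkol and Song [1] proved that an equilibrium always exists. They also proved that best response and gradient play converge, given suitable inertia, when the direct channels have full column rank and the interference is small enough. Their Rayleigh-fading simulations with a few antennas suggested much more: with inertia, best response converged in every run, usually within twenty rounds. They also warned that stream control by rank limits [3] makes the strategy sets non-convex and might cause endless adjustment, and they introduced selection matrices to avoid this.

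Scutari, Palomar and Barbarossa [4] later gave explicit sufficient conditions for convergence. For square channels these require the norms $\|H_{kk}^{-1}H_{kl}\|$ to be small, and on Rayleigh arrays those norms diverge with the array size. Sufficient conditions also leave two questions open. Is there a real obstruction on typical channels? If so, can a better update rule remove it?

We answer these questions for large square Rayleigh arrays and the class of local protocols defined in Section III.

- One stability exponent decides, except at its critical value, whether *any* local protocol approaches equilibrium in a number of rounds independent of the array size (Theorem 4.1). On the stable side, plain water-filling from suitable initial spectra suffices. On the unstable side, no choice of inertia, memory or schedule helps.
- In the symmetric model simulated in [1], three or more links are on the unstable side at every SNR once the INR is large enough (Theorem 5.1).
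- A binding rank limit causes instability even under arbitrarily weak interference, where the unrestricted game is stable (Theorem 6.1).

The array size tends to infinity before the number of rounds does. We therefore do not exclude convergence after a number of rounds that grows with the array, and the results do not conflict with the simulations in [1].

Several earlier lines of work are related. Large-array analysis of stream control appears in [5], for random precoders that do not adapt to the channel. Hart and Mas-Colell [6] proved an impossibility theorem for uncoupled dynamics on specially constructed games. Galla and Farmer [7] found chaos for one learning rule in large random games and conjectured that some games defeat every rule. Our criterion is a matrix analogue of Warren's spectral test [9] for endogeny of finite-state tree recursions [8], and it is similar in spirit to Bolthausen's analysis of the TAP iteration [10]. The lower bound uses interpolation, as in overlap-gap arguments [11], together with the free-product deformation of Ioana, Peterson and Popa [12].

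Section II fixes the model and Section III defines local protocols. Section IV states the criterion. Sections V and VI apply it to strong interference and to rank limits, and Section VII concludes. The longer proofs are in the appendices.

## II. SYSTEM MODEL

There are $L\ge2$ links with $N$ antennas at every node. The $N\times N$ channel matrices $H_{kl}$ are independent, with i.i.d. $\mathcal{CN}(0,1/N)$ entries, and stay fixed during play. The SNRs $\rho_k>0$ and the INRs $\eta_{kl}>0$, $k\ne l$, do not depend on $N$. Write $\tau=N^{-1}\operatorname{trace}$ and $\|Y\|_p=(\tau|Y|^p)^{1/p}$, and let $\|Y\|$ be the operator norm.

Link $k$ chooses $X_k\succeq0$ with $\tau X_k=1$. This is the model of [1] with $X_k=NQ_k$. Put
$$R_k=I+\sum_{l\ne k}\eta_{kl}H_{kl}X_lH_{kl}^\dagger,\qquad M_k=\rho_kH_{kk}^\dagger R_k^{-1}H_{kk}.\tag{1}$$
The utility of link $k$ is its rate per antenna, $U_k=N^{-1}\log\det(I+M_kX_k)$. We call the eigenvalues of $M_k^{-1}$ *noise levels*. The best response is
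$$BR_k(X)=(\mu_kI-M_k^{-1})_+,$$
where the water level $\mu_k$ is set by the power constraint. The *regret* and the *residual* of a profile $X$ are
$$\Delta(X)=\max_k\big[U_k(BR_k(X),X_{-k})-U_k(X)\big],\qquad \operatorname{Res}(X)=\max_k\|X_k-BR_k(X)\|_1 .$$
Both vanish exactly at the Nash equilibria.

## III. LOCAL PROTOCOLS FOR LINK ADJUSTMENT

In round $t=0,1,\dots$, link $k$ chooses $X_k(t)$ and then measures $R_k(t)$.

*Definition 3.1:* A *local protocol* computes each $X_k(t)$ from $H_{kk}$, from $R_k(0),\dots,R_k(t-1)$, and from finitely many deterministic matrices. It uses a finite list of operations, which may depend on $k$ and $t$ but not on $N$, of the following types:

1) sums, products and adjoints;
2) multiplication by a scalar that is almost surely bounded in $N$;
3) $Y\mapsto f(Y)$, for Hermitian $Y$ and a fixed continuous function $f$;
4) forming the projection onto the $r$ strongest eigenvectors of $M_k(t')$, for some $t'<t$.

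The scalars and the integers $r$ may be arbitrary functions of $N$ and of *all* the channels. The deterministic matrices have bounded norms and convergent joint normalized $*$-moments.

*Example 3.1:* Water-filling equals $\mu f(\mu M_k)$ with $f(v)=1-1/\max(1,v)$, and $\mu$ is bounded by Appendix I. Hence best response with any inertia or update schedule is local. Projection onto the strategy set has the form $(Y+cI)_+$ with $|c|\le1+\|Y\|$. Hence gradient play, with bounded step sizes in the present normalization, is local, as are its momentum and extragradient variants. Operation 4) covers rank-limited water-filling [3] and the selection matrices of [1], for stream limits proportional to $N$.

The definition lets a fully informed coordinator supply finitely many numbers per round. It does not let links exchange matrices or learn the cross channels.

## IV. SPECTRAL EQUILIBRIA AND A STABILITY CRITERION

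Let $\nu=(\nu_1,\dots,\nu_L)$ be probability laws on $[0,\infty)$ with bounded support and mean one. They represent the eigenvalue distributions of the $X_k$. For link $k$ and $s>0$, let $m=m_k(s)$ be the unique positive root of the Marchenko–Pastur type equation (cf. [14])
$$m+B+\sum_{l\ne k}\int A_l\,d\nu_l=1,\qquad B=\frac{s\rho_km}{1+s\rho_km},\qquad A_l(x)=\frac{\eta_{kl}xm}{1+\eta_{kl}xm}.\tag{2}$$
By Lemma A.1, there are positive measures $\omega_k$, $\lambda_k$ and $P_{kl}(x,\cdot)$ on $[1/(4\rho_k),\infty)$ such that
$$m=\int\frac{\omega_k(dn)}{n+s},\qquad G:=\frac Bs=\int\frac{\lambda_k(dn)}{n+s},\qquad \frac{\eta_{kl}m}{1+\eta_{kl}xm}=\int\frac{P_{kl}(x,dn)}{n+s}.\tag{3}$$
The measure $\lambda_k$ is the limiting law of the noise levels. The kernel $P_{kl}(x,dn)$ describes how an interfering stream of power $x$ is spread over them.

Let $\varphi_k(n)=(\mu_k-n)_+$, with $\mu_k$ chosen so that $\int\varphi_k\,d\lambda_k=1$. We call $\nu$ a *spectral equilibrium* if $\varphi_k$ maps $\lambda_k$ to $\nu_k$ for every $k$. By Lemma A.2, the map from $\nu$ to these image laws is continuous, and all water levels are at most
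$$K=6+5\max_k\Big(1+\sum_{l\ne k}\eta_{kl}\Big)\Big/\rho_k .$$
A spectral equilibrium therefore exists by Schauder's theorem.

A spectral equilibrium describes only eigenvalues. The following operator determines whether the eigenvectors can settle too. Let
$$Df(x,x')=\frac{f(x)-f(x')}{x-x'},$$
with $Df(x,x)=f'(x)$, and $Df(x,x)=0$ at a corner of $f$. For a tuple $\sigma$ of finite symmetric positive measures on $[0,K]^2$, define
$$(\mathcal P\sigma)_k=\sum_{l\ne k}\int P_{kl}(x,\cdot)\otimes P_{kl}(x',\cdot)\,\sigma_l(dx,dx'),$$
$$(T\sigma)_k=(\varphi_k\times\varphi_k)_*\big[(D\varphi_k)^2\,(\mathcal P\sigma)_k\big].\tag{4}$$
Let $|\sigma|$ denote total mass, summed over the links, and put $\sigma_k^\circ=\frac12(x-x')^2\,\nu_k\otimes\nu_k$. The *stability exponent* of $\nu$ is
$$\chi(\nu)=\limsup_{t\to\infty}|T^t\sigma^\circ|^{1/t}.$$

**Theorem 4.1:**

(a) *Suppose $\chi(\nu)<q<1$ for some spectral equilibrium $\nu$. Start $X(t+1)=BR(X(t))$ from feasible deterministic matrices, as in Definition 3.1, whose spectra converge to the $\nu_k$. Then there is a constant $C$ such that almost surely*
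$$\limsup_{N\to\infty}\Delta(X(t))\le Cq^{t/2}\quad\text{for all }t.$$

(b) *Suppose $\chi(\nu)>1$ for every spectral equilibrium. Then there is $\varepsilon>0$, depending only on $L$, the SNRs and the INRs, such that every local protocol satisfies, almost surely,*
$$\liminf_{N\to\infty}\Delta(X(t))\ge\varepsilon\quad\text{for all }t.$$

*Proof:* See Appendix II.

The constant in (b) depends on neither the protocol nor $t$. Some link can gain about $\varepsilon N$ nats or more by deviating, although an exact equilibrium exists for every $N$. The only case left undecided is that in which the minimum of $\chi$ equals one.

## V. WEAK AND STRONG INTERFERENCE

Both alternatives of Theorem 4.1 occur. A crude estimate shows that weak interference is stable, at a level independent of $N$.

**Proposition 5.1:** *Every spectral equilibrium satisfies $\chi\le4K\max_l\sum_{k\ne l}\eta_{kl}^2/\rho_k$.*

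*Proof:* We have $|D\varphi(n,n')|\le\min(1,\mu/n)\min(1,\mu/n')$ and $\min(1,\mu/n)^2\le2\mu/(n+\mu)$. By (3), a unit mass in $\sigma_l$ contributes at most $(2\mu_k\eta_{kl}m_k(\mu_k))^2$ to $|(T\sigma)_k|$. Finally, $m+B\le1$ gives $s\rho m(s)^2\le1$. ∎

**Theorem 5.1:** *Let $\rho_k=\rho$ and $\eta_{kl}=\eta$. Assume either that $L\ge3$, or that $L=2$ and $\rho<2+2\sqrt2$. Then there is a finite $\eta_0(L,\rho)$ such that, for $\eta>\eta_0$, every spectral equilibrium has $\chi>1$. Hence the conclusion of Theorem 4.1(b) holds.*

*Proof:* See Appendix III.

The theorem covers asymmetric protocols, including those that nearly silence some links. Its mechanism is that a strongly interfered link transmits only in directions left free by the others. If it uses only some of these directions, its water level cuts through a continuous spectrum and small perturbations are greatly amplified. If it uses all of them, it inherits the perturbations of all its interferers, and these accumulate when $L\ge3$.

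## VI. STREAM CONTROL WITH RANK LIMITS

Now impose $\operatorname{rank}X_k\le r_k$, where $r_k/N\to\beta_k\in(0,1]$. The best response water-fills over the $r_k$ strongest modes, and $\operatorname{Res}$ refers to this response. Let $\theta^0(\rho)$ be the limiting fraction of modes used by an isolated link with no limit. It tends to one as $\rho\to\infty$.

**Theorem 6.1:** *Suppose $\beta_k<\theta^0(\rho_k)$ for at least one link. Then there is $\eta_1>0$ with the following property. For each choice of INRs in $(0,\eta_1)$ there is $\varepsilon>0$ such that every local protocol satisfies, almost surely,*
$$\liminf_{N\to\infty}\operatorname{Res}(X(t))\ge\varepsilon\quad\text{for all }t.$$

*Proof:* See Appendix IV.

For small enough $\eta_1$, Proposition 5.1 shows that the same network is stable without the limit. Thus the warning in [1] is borne out on large arrays, whether or not an exact rank-limited equilibrium exists. The cause is a logarithmic divergence at the spectral cutoff, of the kind behind Anderson's orthogonality catastrophe [13].

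## VII. CONCLUSIONS

On large square Rayleigh arrays, and away from the critical value, one exponent determines whether local protocols can approach equilibrium in a number of rounds independent of the array size. Where they can, suitably initialized water-filling already does so. Under the strong interference of Theorem 5.1, or the rank limits of Theorem 6.1, none can.

We have not decided the critical case, or the case of two links at high SNR and strong interference. The constants $\eta_0$ and $\varepsilon$ come from compactness arguments and are not explicit. It also remains open how fast the number of rounds must grow with $N$ in the unstable regime.

## APPENDIX I
## THE LARGE-ARRAY LIMIT

We use three standard facts [15], [16]. The trace on the limiting von Neumann algebra is also written $\tau$.

- **(F1)** Independent Gaussian matrices as in Section II, independent Haar unitaries, and a deterministic family as in Definition 3.1 are almost surely asymptotically free. Each Gaussian matrix has norm tending to 2 and converges in $*$-moments to a circular element $h$. The law of $h^*h$ is absolutely continuous, with positive density on $(0,4)$.
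- **(F2)** If an algebra $\mathcal A$ is free from a free family of Haar unitaries, then the algebras $w\mathcal Aw^*$, for distinct reduced words $w$ in these unitaries, are free.
- **(F3)** If $h$ is circular and free from the other letters of a word $p$, then $\tau(hp)=\sum_{p=p_1h^*p_2}\tau(p_1)\tau(p_2)$.

The *coupling* of self-adjoint elements $x,x'$ is the probability measure $\pi$ with $\int f(x)g(x')\,d\pi=\tau(f(x)g(x'))$. Put $r_s(n)=1/(n+s)$. We drop the index of the receiving link when it is fixed.

**Lemma A.1:** *Let the $h_{kl}$ be free circular elements, jointly free from an algebra $\mathcal C$. Let $x_l,x_l'\in\mathcal C$ be positive with trace one, with laws $\nu_l,\nu_l'$ and couplings $\pi_l$. Define $M,M'$ by (1). Then the measures in (3) exist, $M^{-1}$ has law $\lambda$, and*
$$\tau\big(r_s(M^{-1})\,r_{s'}(M'^{-1})\big)=GG'+\frac{c}{1-BB'-\sum_l\int A_l(x)A_l'(x')\,d\pi_l},\tag{5}$$
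*where $c=\rho^2mm'(1-B)^2(1-B')^2$ and primed quantities are computed from $(s',\nu')$.*

*Proof:* Put $h_0=h_{kk}$, $y_0=s\rho$, and $h_l=h_{kl}$, $y_l=\eta_{kl}x_l$ for $l\ne k$. Define
$$S=1+\sum_jh_jy_jh_j^*,\qquad m=\tau S^{-1},\qquad A_j=my_j(1+my_j)^{-1},\qquad F_j=h_j^*S^{-1}h_j .$$
Then $A_0=B$ and $r_s(M^{-1})=M(1+sM)^{-1}=\rho F_0$.

Fact (F3) extends to words containing $S^{-1}$ by a Neumann series. For $Y\in\mathcal C$, apply it with $p=Yh_j^*S^{-1}$. This gives $\tau(YF_j)=m\tau(Y)-m\tau(YF_jy_j)$, so
$$\tau(YF_j)=m\,\tau(Y(1-A_j)).$$
Now $\tau(SS^{-1})=1$ is equation (2), and $\rho\,\tau F_0=G$.

Let $Q=\tau(S^{-1}S'^{-1})$ and $\Phi_j=h_j^*S^{-1}S'^{-1}h_j$. Taking $p=Yh_j^*S^{-1}S'^{-1}$ gives $\tau(Y\Phi_j)=Q\,\tau(Y(1-A_j))-m'\tau(Y\Phi_jy_j')$, so
$$\tau(Y\Phi_j)=Q\,\tau\big((1-A_j')Y(1-A_j)\big).$$
Insert this in $m'=Q+\sum_j\tau(y_j\Phi_j)$ and use (2). The result is $Q=mm'/(1-\sum_j\tau(A_jA_j'))$. Finally, $p=h_0^*S^{-1}h_0h_0^*S'^{-1}$ gives
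$$(1+s'\rho m')\,\tau(F_0F_0')=(1-B)\,mm'+Q(1-B)^2(1-B'),$$
which is (5).

To construct the measures, write $m(s)=\tau(R^{-1}(1+sV)^{-1})$ with $V=\rho R^{-1/2}h_0h_0^*R^{-1/2}$. Both $V$ and $M$ are injective and at most $4\rho$, so the spectral theorem gives $\omega$ and $\lambda$. The function $\eta m/(1+\eta xm)$ maps the lower half-plane to the upper one, is positive and analytic on $(-1/(4\rho),\infty)$, and vanishes at $+\infty$. Its Stieltjes representation gives $P(x,\cdot)$. ∎

In the coordinate $v=1/n\in[0,4\rho]$ we have $r_s=v/(1+sv)$. Expansion at $s=0$ shows that these functions and the constants span a dense subspace of $C^1[0,4\rho]$. Thus (5) determines the coupling of the noise levels. It therefore determines the coupling of the two best responses, which we denote by $\Psi(\pi)_k$.

**Lemma A.2:** *For nonreal $s$, $|m|\le L+1$. The law $\lambda$ has a density bounded by $1/(\pi n)$. Moreover $1\le\mu\le K$, and*
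$$\lambda\le4\rho\,\omega,\qquad P_{kl}(x,\cdot)\ge\frac{\eta_{kl}\,\omega}{(1+\eta_{kl}K(L+1))^2}\quad(0\le x\le K).\tag{6}$$
*The map $\Psi$ is weakly continuous on couplings with bounded support and mean-one marginals.*

*Proof:* Let $s=-z$ with $\operatorname{Im}z>0$. Dividing (2) by $m$ and taking imaginary parts gives
$$\operatorname{Im}m\,\Big(1-|B|^2-\sum_l\int|A_l|^2d\nu_l\Big)=\frac{|B|^2\operatorname{Im}z}{\rho|z|^2}>0 .$$
Hence $|B|\le1$ and $\int|A_l|\,d\nu_l\le1$. It follows that $|m|\le L+1$ and $|G|\le1/|z|$. Also,
$$\operatorname{Im}G=|1-B|^2\big(\rho\operatorname{Im}m+\rho^2|m|^2\operatorname{Im}z\big),\qquad \operatorname{Im}\frac{\eta m}{1+\eta xm}=\frac{\eta\operatorname{Im}m}{|1+\eta xm|^2}.$$
Stieltjes inversion gives the density bound and (6).

For $s>0$, (2) implies $m(1+s\rho+\sum_l\eta_{kl})\ge1$. At $s_0=(1+\sum_l\eta_{kl})/\rho$ this yields
$$\tfrac13\le B=\int\frac{s_0}{n+s_0}\,d\lambda\le\lambda([0,5s_0])+\tfrac16 .$$
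Thus $\mu\le5s_0+6$. The power constraint gives $\mu\ge1$.

Finally, $m(s)$ and the right side of (5) are weakly continuous in $\pi$. Hence so are the coupling of the noise levels, the water levels, and $\Psi$. ∎

For $k\ne l$, write $H_{kl}=(H_{kl}V_{kl}^\dagger)V_{kl}$ with independent Haar unitaries $V_{kl}$. The first factor is Gaussian and independent of the second. By (F1), these channels converge to $h_{kl}u_{kl}$, where the $u_{kl}$ are free Haar unitaries. They are free from the algebra $\mathcal A$ generated by all the circular elements and the limits of the deterministic matrices.

A *path from $k$* is a word $w=u_{kl_1}u_{l_1l_2}\cdots u_{l_{j-1}l_j}$, of length $|w|=j\ge0$. By (F2), the algebras $\mathcal A_w=w\mathcal Aw^*$ are free. A *tree profile of depth $t$* is a tuple of positive trace-one elements in which $x_k$ lies in the von Neumann algebra generated by the $\mathcal A_w$, over paths $w$ from $k$ with $|w|\le t$.

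The elements $u_{kl}x_lu_{kl}^*$ involve only nonempty paths, so they are jointly free from $\mathcal A$. Lemma A.1 therefore applies to them. Denote the resulting best response by $\hat x_k$.

**Lemma A.3:** *Fix a local protocol and $t$. Almost surely, every sequence $N\to\infty$ has a subsequence along which $X(t)$ converges in $*$-moments, jointly with the channels, to a tree profile $x$ of depth $t$. Along it, the water levels converge and $\operatorname{Res}(X(t))\to\max_k\|x_k-\hat x_k\|_1$.*

*Proof:* Choose the subsequence so that the finitely many scalars and ratios $r/N$ converge. Operations 1)–3) preserve bounded norms and joint convergence, by polynomial approximation. Operation 4) does too: the limiting law of $M_k(t')$ has no atoms, so the projection is approximated in $\|\cdot\|_2$ by uniformly bounded continuous functions of $M_k(t')$.

Link $k$ encounters other links only through $h_{kl}u_{kl}x_l(t')u_{kl}^*h_{kl}^*$. Induction on the rounds gives the tree structure. One further water-filling step gives the last assertion. ∎

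**Lemma A.4:** *Let $X^*$ be a link's best response, and let $r$ be its loss of utility from using $X$ instead. Then*
$$r\le\|M\|\,\|X-X^*\|_1,\qquad \|X-X^*\|_1\le4\mu(\sqrt r+2r)+2\sqrt{2\mu r}.$$

*Proof:* The first bound holds because the gradient of the utility has norm at most $\|M\|$.

For the second, let $\Gamma=(M^{-1}+X^*)^{-1}=\min(M,1/\mu)$ and $Y=\Gamma^{1/2}(X-X^*)\Gamma^{1/2}$. Since $(\mu^{-1}-\Gamma)X^*=0$ and $\tau X=\tau X^*$,
$$r=\tau\big(Y-\log(1+Y)\big)+\tau\big((\mu^{-1}-\Gamma)X\big).$$
Both terms are nonnegative. From $y-\log(1+y)\ge\frac14\min(y^2,|y|)$ we get $\|Y\|_1\le2\sqrt r+4r$.

Let $\Pi=\mathbf 1\{M\ge1/(2\mu)\}$. Then $\|\Pi X\Pi-X^*\|_1\le2\mu\|Y\|_1$ and $\tau((1-\Pi)X)\le2\mu r$. By Cauchy–Schwarz, $\|X-\Pi X\Pi\|_1\le2\sqrt{2\mu r}$. ∎

## APPENDIX II
## PROOF OF THEOREM 4.1

### A. An exact identity

Fix a spectral equilibrium $\nu$. A *$\nu$-coupling* is a tuple $\pi$ of symmetric couplings with marginals $\nu_k$. The map $\Psi$ preserves this class. Put
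$$\sigma(\pi)=\tfrac12(x-x')^2\pi,\qquad \mathcal E_\sigma(f,g)=\int Df\,Dg\,d\sigma .$$
For $\sigma=\sigma(\pi)$, on each link,
$$\mathcal E_\sigma(f,g)=\int fg\,d\nu-\int f(x)g(x')\,d\pi .$$

Fix a receiving link. Let $\tilde\sigma$ be $\frac12(n-n')^2$ times the coupling of its noise levels. Then
$$\sigma(\Psi\pi)=(\varphi\times\varphi)_*[(D\varphi)^2\tilde\sigma].\tag{7}$$
Define kernels in $(s,s')$ by
$$J=1-BB'-\sum_l\int A_lA_l'\,d\nu_l,\qquad e=\sum_l\mathcal E_{\sigma_l}(A_l,A_l').$$
Divide (2) by $m$ and subtract its versions at $s$ and $s'$. This gives
$$\frac{m-m'}{s'-s}=\frac{\rho mm'(1-B)(1-B')}{J}.\tag{8}$$
Next, $Dr_s(n,n')=-r_s(n)r_s(n')$ and $DA_l(x,x')=\eta_{kl}m(1-A_l(x))(1-A_l(x'))$. By (3),
$$\int r_sr_{s'}\,dP_{kl}(x,\cdot)=\eta_{kl}\frac{m-m'}{s'-s}(1-A_l(x))(1-A_l'(x)).$$
Combining these formulas with (8) gives, for every $\sigma$,
$$\mathcal E_{\mathcal P\sigma}(r_s,r_{s'})=\frac{ce}{J^2}.\tag{9}$$
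Now subtract (5) for $\pi$ from (5) for the diagonal coupling. For $\sigma=\sigma(\pi)$ we obtain
$$\mathcal E_{\tilde\sigma}(r_s,r_{s'})=\frac cJ-\frac c{J+e}=\frac{ce}{J^2}-\frac{ce^2}{J^2(J+e)}.\tag{10}$$

When we use the coordinate $v=1/n$, we weight the measures by $(nn')^{-2}$. This leaves the forms $\mathcal E$ unchanged. It also makes $\tilde\sigma$ and $\mathcal P\sigma$ finite measures on $[0,4\rho]^2$, since $\int n^{-2}P_{kl}(x,dn)\le4\rho\eta_{kl}$.

### B. Proof of part (a)

Call $\pi$ *positive* if $\int f(x)f(x')\,d\pi_l\ge0$ for all $l$ and all real continuous $f$. For such $\pi$, the kernels $1-J$ and $1-J-e$ are positive semidefinite, with values in $[0,1)$. Geometric series and the Schur product theorem show that $1/J$ and $1/(J+e)$ are positive semidefinite. So are $c$ and $e$. Three consequences follow.

1) By (5), $\Psi\pi$ is positive.
2) By (9) and (10), $\mathcal E_{\tilde\sigma}\le\mathcal E_{\mathcal P\sigma}$ as quadratic forms on the span of the $r_s$.
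3) By (9), if $\mathcal E_\sigma\le\mathcal E_{\sigma'}$ on $C^1$ for every link, then $\mathcal E_{\mathcal P\sigma}\le\mathcal E_{\mathcal P\sigma'}$ on that span.

These inequalities extend by density to $C^1$ functions of $v$. They also extend to $f\circ\varphi$ for $f\in C^1$. To see this, smooth the corner with uniformly bounded derivatives that vanish at the corner, and apply dominated convergence.

Let $\pi_0=\nu\otimes\nu$ and $\pi_t=\Psi^t\pi_0$. Using (7) and the chain rule for $D$, induction gives $\mathcal E_{\sigma(\pi_t)}\le\mathcal E_{T^t\sigma^\circ}$. Taking $f(x)=x$ yields
$$|\sigma(\pi_t)|\le|T^t\sigma^\circ|.$$

In the limit, every $x_k(t)$ has law $\nu_k$. Moreover, $x_k(1)$ is free from $x_k(0)$, because $h_{kk}$ can be multiplied on the right by a free Haar unitary without changing joint distributions. By Lemma A.1, the coupling of $x(t)$ and $x(t+1)$ is therefore $\pi_t$. Hence
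$$\sum_k\|x_k(t+1)-x_k(t)\|_2^2=2|\sigma(\pi_t)|=O(q^t).$$
Lemmas A.3 and A.4 complete the proof. ∎

### C. Proof of part (b)

Suppose that no such $\varepsilon$ exists. By Lemmas A.2–A.4, there are tree profiles $x^{(j)}$, of finite depths $t_j$, with
$$\max_k\|x_k^{(j)}-\hat x_k^{(j)}\|_1\to0.\tag{11}$$
Along a subsequence, the laws of $\hat x^{(j)}$ converge to a mean-one tuple $\nu$ on $[0,K]$. The laws of $x^{(j)}$ have the same limit. By continuity, $\nu$ is a spectral equilibrium. We show that $\chi(\nu)\le1$.

*Step 1: Orbits that stay near the diagonal.* Adjoin self-adjoint elements $b_w$, uniform on $[-\pi/2,\pi/2]$, free from one another and from everything else. For $\zeta\ge0$, let $\alpha_\zeta^\pm$ act on $\mathcal A_w$ by conjugation with
$$\exp(\pm i\vartheta b_w),\qquad \vartheta=\min\{1,(|w|+1-\zeta)_+\}.$$
The conjugated algebras remain free, so $\alpha_\zeta^\pm$ extend to trace-preserving embeddings. Let $\pi^{j,\zeta}$ be the coupling of $\alpha_\zeta^+x^{(j)}$ and $\alpha_\zeta^-x^{(j)}$. It has the following properties.

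- It is symmetric, since $b_w\mapsto-b_w$ preserves distributions.
- It is weakly continuous in $\zeta$, by $\|\cdot\|_2$-approximation with polynomials.
- It is diagonal for $\zeta\ge t_j+1$.
- It is a product measure at $\zeta=0$. Indeed, $e^{2ib_w}$ is a Haar unitary, so the two images are free.

The embedding $\alpha_{\zeta+1}^\pm$ fixes $\mathcal A$. On paths beginning with $u_{kl}$, it acts as a copy of $\alpha_\zeta^\pm$ on paths from $l$. By Lemma A.1, the coupling of $\alpha_{\zeta+1}^\pm\hat x^{(j)}$ is thus exactly $\Psi(\pi^{j,\zeta})$.

The embeddings preserve $\|\cdot\|_1$. Also, $\|(1+x)^{-1}-(1+y)^{-1}\|_1\le\|x-y\|_1$ for $x,y\ge0$. Hence (11) implies
$$\pi^{j,\zeta+1}-\Psi(\pi^{j,\zeta})\to0,\tag{12}$$
uniformly in $\zeta$, when tested against any polynomial in $(1+x)^{-1}$ and $(1+x')^{-1}$.

Let $d(\pi)=\frac12\sum_k\int\min(K,|x-x'|)^2d\pi_k$. Then $d(\pi^{j,0})\to|\sigma^\circ|$. This limit is positive, because $\nu_k$ has mean one and no atoms in $(0,\infty)$.

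Fix $0<\delta<|\sigma^\circ|$. For large $j$, let $\zeta_j$ be the largest $\zeta$ with $d(\pi^{j,\zeta})=\delta$. Pass to a diagonal subsequence of the couplings $\pi^{j,\zeta_j+i}$, $i=0,1,\dots$. By (12) and Lemma A.2, the limits are $\nu$-couplings $\pi_\delta^i$ with
$$\pi_\delta^{i+1}=\Psi\pi_\delta^i,\qquad |\sigma(\pi_\delta^0)|=\delta,\qquad |\sigma(\pi_\delta^i)|\le\delta .$$

*Step 2: Linearization.* Along a sequence $\delta\to0$, the measures $\sigma(\pi_\delta^i)/\delta$ converge weakly to limits $\sigma^i$ with
$$|\sigma^0|=1,\qquad |\sigma^i|\le1.\tag{13}$$
We claim that the corresponding measures $\tilde\sigma_\delta^i/\delta$ converge weakly to $\mathcal P\sigma^i$ in the coordinate $v$.

In that coordinate, $Dr_s=1/((1+sv)(1+sv'))$ is bounded below. Since $e=O(\delta)$, (10) bounds the masses. By (9) and (10), any weak limit agrees with $\mathcal P\sigma^i$ on all products $Dr_s\,Dr_{s'}$.

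Up to sign, the Taylor coefficients of these products in $(s,s')$ are $p_ap_b$, where $p_a=\sum_{j=0}^av^jv'^{\,a-j}$. They span all symmetric polynomials, because
$$p_ap_b-p_{a+1}p_{b-1}=(vv')^bp_{a-b}\qquad(a\ge b\ge1).$$
Both measures are symmetric, so they coincide. This proves the claim.

*Step 3: Conclusion.* The function $(D\varphi)^2$ is continuous except at one diagonal point, where it is zero. It is therefore lower semicontinuous. Testing (7) against nonnegative continuous functions gives $\sigma^{i+1}\ge T\sigma^i$. By (13), $|T^i\sigma^0|\le1$ for all $i$.

By (6), there is $c_1>0$ such that
$$(\mathcal P\sigma)_k\ge c_1\Big(\sum_{l\ne k}|\sigma_l|\Big)\lambda_k\otimes\lambda_k.\tag{14}$$
We have $(D\varphi)^2=1$ for $n,n'<\mu$, and $(D\varphi)^2\ge\varphi(n)^2/n'^2$ for $n<\mu\le n'$. All $n'\ge\mu$ are mapped to zero. Hence, for some $c_2>0$,
$$(T\sigma)_k\ge c_2\Big(\sum_{l\ne k}|\sigma_l|\Big)\sigma_k^\circ .$$
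Applying this twice gives $T\sigma^0+T^2\sigma^0\ge c_3\sigma^\circ$ with $c_3>0$. Thus $|T^i\sigma^\circ|\le2/c_3$ for all $i$, and $\chi(\nu)\le1$. This contradicts the hypothesis. ∎

## APPENDIX III
## PROOF OF THEOREM 5.1

Suppose that spectral equilibria with $\chi\le1$ exist along a sequence $\eta\to\infty$. Put $\theta_k=\nu_k((0,\infty))$ and $\Theta_k=\sum_{l\ne k}\theta_l$. Pass to a subsequence on which $\theta_k\to\bar\theta_k$ and $\mu_k\to\bar\mu_k\in[1,\infty]$. Set $c_k=1-\sum_{l\ne k}\bar\theta_l$.

### A. A lower bound on χ

Let $\omega_y$ be the measure with transform $m/(1+ym)$, so that $P(x,\cdot)=\eta\,\omega_{\eta x}$. For $0<a<1/2$, define
$$\gamma_k=\inf_{y\ge\eta a}\ y^2\int_{n\le\mu_k-a}\int_{n'\ge\mu_k}\frac{\omega(dn)\,\omega_y(dn')}{(n'-n)^2},\qquad \Lambda_k(\sigma)=\int_{x\ge a,\ x'=0}\frac{d\sigma_k}{x^2}.$$
Keeping only the input pairs $(0,x)$ with $x\ge a$ in (4) gives
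$$\Lambda_k(T\sigma)\ge\gamma_k\sum_{l\ne k}\Lambda_l(\sigma).$$
Since $M\le\rho h^*h$, (F1) gives $\nu_k(\{0\})>0$. Hence $\Lambda_k(\sigma^\circ)>0$.

Put $w_k=\gamma_k/(1+\gamma_k)$ and $W=\sum_kw_k$. If $W>1$, then $\gamma_k\sum_{l\ne k}w_l\ge Ww_k$, and so $\chi\ge W$. It therefore suffices to find a fixed $a$ for which eventually
$$\sum_k\frac{\gamma_k}{1+\gamma_k}>1.\tag{15}$$

Let $\kappa(s)=-d\log m/d\log s$, which lies in $(0,1]$ by (3). Then
$$y^2\int\frac{\omega_y(dn)}{(n+s)^2}=\Big(\frac{ym}{1+ym}\Big)^2\frac{\kappa(s)}{s\,m(s)} .$$
For $n<\mu$ we have $(n+s)^{-2}\le(2\mu/s)^2(n+\mu)^{-2}$. Subtracting this part of the integral gives, for every $s>0$,
$$\gamma_k\ge\omega([0,\mu-a])\left[\Big(\frac{\eta a\,m(s)}{1+\eta a\,m(s)}\Big)^2\frac{\kappa(s)}{s\,m(s)}-\frac{4\mu}{s^2m(\mu)}\right].\tag{16}$$

### B. Limiting spectra

Call link $k$ *regular* if $\bar\mu_k<\infty$, and *starved* otherwise. The power constraint and Lemma A.2 give, for $0<b<\mu_k$,
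$$\frac1{\mu_k}\le\theta_k\le\frac1b+\frac1\pi\log\frac{\mu_k}{\mu_k-b}.$$
So a link is starved exactly when $\bar\theta_k=0$.

The density bound also gives $\nu_l((0,x])\le2x$. Equation (2) can thus be written
$$m+B=1-\Theta_k+Z,\qquad Z:=\sum_{l\ne k}\int_{x>0}\frac{d\nu_l}{1+\eta xm}\le\frac{2L\log(1+\eta m)}{\eta m}.\tag{17}$$

If $c_k>0$, then (17) bounds $B(1)$ away from zero. A fixed mass of $\lambda_k$ then stays in a bounded interval, so link $k$ is regular. Conversely, every link satisfies
$$s\rho m\ge B\ge\frac{\theta_ks}{s+\mu_k}.\tag{18}$$
For a regular link and fixed $s$, this forces $Z\to0$ and $m+B\to c_k>0$. Thus link $k$ is regular exactly when $c_k>0$.

At least two links are regular. If none were, all $c_k$ would equal one. If only link 1 were, then $M\le\rho h^*h$ would give $\bar\theta_1<1$, and hence $c_2>0$. It follows that $0<c_k<1$ for each regular link.

For a regular link, write $c=c_k$. The limit $\bar m$ solves
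$$s\rho\bar m^2+(1+s\rho(1-c))\bar m-c=0 .$$
By Vitali's theorem, convergence is locally uniform off the negative axis, so the measures converge vaguely. The discriminant shows that $\bar\omega$ and $\bar\lambda$ are carried by the interval
$$I_k=\Big(\frac1{\rho(1+\sqrt c)^2},\ \frac1{\rho(1-\sqrt c)^2}\Big)$$
and have positive continuous densities there. Expansion at $s=\infty$ gives
$$|\bar\lambda|=c,\qquad |\bar\omega|=\int n\,d\bar\lambda=\frac{c}{\rho(1-c)}.\tag{19}$$
Since $\bar\theta_k=\bar\lambda([0,\bar\mu_k))\le c_k$, we have $\sum_l\bar\theta_l\le1$.

### C. The case $\sum_l\bar\theta_l<1$

Here $c_k>\bar\theta_k$ for all $k$. So every link is regular and $\bar\mu_k\in I_k$.

The measure $y^2\omega_y$ has transform $y-y/(1+ym)$. For any $y\ge\eta a$, its imaginary part tends to $\operatorname{Im}(-1/\bar m)$. Thus $y^2\omega_y$ converges vaguely to a measure with positive continuous density on $I_k$. For some $b,c'>0$ independent of $a$, it follows that
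$$\liminf\gamma_k\ge c'\int_{\bar\mu-b}^{\bar\mu-a}\int_{\bar\mu}^{\bar\mu+b}\frac{dn'\,dn}{(n'-n)^2}.$$
The right side diverges as $a\to0$. Hence (15) holds for small $a$.

### D. The case $\sum_l\bar\theta_l=1$

Each regular link now has $\bar\theta_k=c_k$, so $\bar\mu_k\ge\sup I_k$.

If $L=2$, then $c_1+c_2=1$, and one link has $c\ge1/2$. By (19), its power constraint reads $1=c\bar\mu-c/(\rho(1-c))$. Therefore
$$\rho\ge\frac{2c^{3/2}}{(1-\sqrt c)(1-c)}\ge2+2\sqrt2,$$
contrary to the hypothesis. We may thus assume $L\ge3$.

*Regular links.* In (16), let $\eta\to\infty$ and then $s\to\infty$. The bracket tends to $1/|\bar\omega|$. Hence
$$\liminf\gamma_k\ge\bar\omega([0,\bar\mu-a])/|\bar\omega|,$$
and the right side tends to one as $a\to0$. Each regular link therefore contributes at least $1/2-o(1)$ to (15). If three links are regular, we are done. Otherwise, it suffices to bound $\liminf\gamma_k$ below, independently of $a$, for a starved link.

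*Starved links.* Apply (17) and (18) to a regular link at $s=\sqrt\eta$. There $\eta m$ is at least a constant times $\sqrt\eta$, and $B$ is at least that link's $\theta$ minus $O(\eta^{-1/2})$. This gives
$$\xi:=\Big(\sum_l\theta_l-1\Big)_+=O(\eta^{-1/2}\log\eta).$$

Now let $k$ be starved. It has a regular interferer, so for some constant $b>0$,
$$\frac b{1+\eta m}\le Z\le m+B+\xi.\tag{20}$$
By (2), $J(s,s)=m+B(1-B)+\sum_l\int A_l(1-A_l)\,d\nu_l\le m+B+Z$. Hence (8) and (20) give
$$\kappa(s)=\frac{B(1-B)}{J(s,s)}\ge\frac{B(1-B)}{2m+2B+\xi}.\tag{21}$$

Let $S_0=4^7$ and consider $s\in[\mu/S_0,\mu]$. Eventually,
$$\frac1{(1+S_0)\mu}\le B\le\theta_k+\frac12\le\frac23 .$$
Thus $m=B/((1-B)s\rho)$ is both $o(B)$ and $O(B^2)$.

We also have $\xi=o(B)$, uniformly in this range. Otherwise $B=O(\xi)$ along a subsequence. The left side of (20) would then be at least a constant times $(\log\eta)^{-2}$, while the right side would be $O(\xi)$.

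By (21), eventually $\kappa\ge1/7$ throughout the range. So $m(\mu/S_0)\ge4m(\mu)$. Since $G=\rho m(1-B)$ and $B$ increases with $s$, also $G(\mu/S_0)\ge4G(\mu)$. Noise levels above $\mu/2$ contribute at most $3G(\mu)$ to $G(\mu/S_0)$. Together with the power constraint, this gives
$$\frac{B(\mu)}{S_0}\le\lambda([0,\mu/2])\le\frac2\mu .$$
Hence $B(\mu)\to0$, and (6) yields
$$\omega([0,\mu-a])\ge\frac{\mu\,m(\mu)}{12S_0}.$$

Finally take $s=32\mu$. Then $B(\mu)\le B(s)\le32B(\mu)\to0$, so (21) gives $\kappa(s)\ge1/2-o(1)$. By (20), $\eta m(s)\to\infty$. Using $m(s)\le m(\mu)$ in (16), we obtain
$$\liminf\gamma_k\ge\frac1{12S_0}\Big(\frac1{64}-\frac1{256}\Big)>0 .$$
This bound does not depend on $a$, so (15) holds for small $a$. ∎

## APPENDIX IV
## PROOF OF THEOREM 6.1

In the limited game, the water-filling function is
$$\varphi_j(n)=(\mu_j-n)_+\mathbf 1\{n\le n_j^*\},$$
where $n_j^*$ is a $\beta_j$-quantile of $\lambda_j$, taken to be infinite if $\beta_j=1$. In the definition of $K$, replace 6 by $\max(6,\max_j1/\beta_j)$. Lemmas A.1–A.3 remain valid, because $\lambda_j$ has no atoms and so the jump of $\varphi_j$ does not affect continuity.

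Let $k$ be a link with $\beta_k<\theta^0(\rho_k)$, and put $\eta=\max_{j\ne l}\eta_{jl}$. As $\eta\to0$, the constant $K$ stays bounded. By Lemma A.2, $A_l=O(\eta)$ uniformly over spectral equilibria and nonreal $s$. For bounded $s$, equation (2) becomes
$$s\rho_km^2+m-1=O(\eta).\tag{22}$$

Thus $\lambda_k$ converges to the law of an isolated link. Let $\mu^0$ be that link's water level. Since $0<\beta_k<\theta^0(\rho_k)$, the quantile $n_k^*$ tends to a point $n^0$ with $1/(4\rho_k)<n^0<\mu^0$. A rank limit can only raise the water level, so $\varphi_k$ has a positive jump at $n_k^*$ when $\eta$ is small.

Near $s=-n^0$, the two roots of the unperturbed equation (22) stay away from the real axis. So $\omega_k$ has a density bounded below near $n_k^*$. By (6), the same holds for $P_{kl}(x,\cdot)$, uniformly in $x\le K$. Choose $\eta_1$ so that these statements hold for every spectral equilibrium with $\eta<\eta_1$. Then
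$$\int_{n<n_k^*<n'}(D\varphi_k)^2\,d(\mathcal P\sigma)_k=\infty\quad\text{whenever }\sigma_l\ne0\text{ for some }l\ne k,\tag{23}$$
because $\iint(n'-n)^{-2}\,dn\,dn'$ diverges across the cutoff.

Suppose the conclusion of the theorem fails for some INRs in $(0,\eta_1)$. Lemma A.3 then gives tree profiles satisfying (11). Steps 1 and 2 of Appendix II-C apply unchanged and produce measures $\sigma^i$ satisfying (13). By (7) and weak convergence,
$$|\sigma_j^{i+1}|\ge\int_O(D\varphi_j)^2\,d(\mathcal P\sigma^i)_j$$
for every link $j$ and every open set $O$ on which $D\varphi_j$ is continuous.

Take $O=\{n,n'<\min(\mu_j,n_j^*)\}$, where $(D\varphi_j)^2=1$. By (14), $\sigma_j^1\ne0$ whenever $\sigma_l^0\ne0$ for some $l\ne j$. Since $|\sigma^0|=1$, there are therefore $i\in\{0,1\}$ and $l\ne k$ with $\sigma_l^i\ne0$. Now take $j=k$ and $O=\{n<n_k^*<n'\}$. By (23), $|\sigma^{i+1}|=\infty$, which contradicts (13). ∎
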